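# Upper bounds on the robustness that can be certified through pooling layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a convolutional network can be bounded from below by passing a radius backwards through its layers. We ask how large such a modular bound can be when the pooling operation is fixed and all weights, widths and depths are chosen in its favor. For two images of side $m$ and smoothness $\alpha\in(0,1]$, we determine the answer up to constant factors for average, MAX and every $L_p$ pooling. A true robustness of order $m$ is always attainable, and average pooling can certify it. For $p>2$, the best modular bound has order $m^{\max(2/p,\,1-\alpha)}$, except on the critical line $\alpha=1-2/p$. There it has order $m^{2/p}(\log m)^{1-1/p}$ for finite $p$ and $\sqrt{\log m}$ for MAX pooling. The main tool is a sharp Sobolev inequality that remains valid when arbitrary nonexpansive, translation-equivariant maps are inserted between the pooling layers.

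## 1 Introduction

Peck et al. [2017] bound the norm of adversarial perturbations one layer at a time. Each layer receives a radius from its successor and passes a radius to its predecessor. They propose using the result to select models and to design more robust ones, and they ask how much is lost by treating the layers in isolation.

For a given network the loss can be huge, but this may be the fault of the weights. We therefore ask a different question: *given the pooling operation and the images to be classified, what is the largest modular bound that any network can have?*

Peck et al. derive the same bound for MAX and average pooling, and a bound for $L_p$ pooling that improves as $p$ grows. The answer to our question orders these operations very differently. MAX pooling preserves distances between sparse feature maps and shrinks distances between smooth ones. A network would thus like to make its features sparse before pooling. However, a nonexpansive map that commutes with translations cannot make an image rougher. The difficulty is that pooling itself can add roughness, which later layers may collect and reuse. We determine how much can be collected in this way. Table 1 lists some of the resulting rates.

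Table 1: Order of the best modular bound for two $m\times m$ images pooled down to one pixel. In every entry, a true robustness of order $m$ is attainable.

| Pooling | Smooth images | Images with edges |
|---|---|---|
| Average, or $L_p$ with $p\le2$ | $m$ | $m$ |
| $L_3$ | $m^{2/3}$ | $m^{2/3}$ |
| $L_4$ | $m^{1/2}$ | $m^{1/2}(\log m)^{3/4}$ |
| $L_8$ | $m^{1/4}$ | $m^{1/2}$ |
| MAX | $(\log m)^{1/2}$ | $m^{1/2}$ |

Section 2 reviews earlier work and Section 3 defines modular bounds. Section 4 states upper bounds that hold for all images, Section 5 shows that they are tight, and Section 6 discusses their limits. The proofs are in Appendices A and B.

## 2 Related work

### 2.1 Layer-wise bounds

Products of layer-wise Lipschitz constants appear in Szegedy et al. [2014] and underlie the training methods of Cisse et al. [2017] and Tsuzuku et al. [2018]. The Lipschitz constant of MAX pooling is known [Bartlett et al., 2017; Avant and Morgansen, 2021]. Closest to our work, Qian and Wegman [2019] observe that MAX pooling can shrink the distance between two inputs within a window, and they replace it by $L_2$ pooling. Their observation concerns given activations. It leaves open whether other weights could avoid the loss.

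### 2.2 Limits of Lipschitz networks

Huster et al. [2018] and Anil et al. [2019] show that norm-constrained ReLU networks cannot represent certain simple functions. Zhang et al. [2022] construct Boolean data sets in dimension $d$ on which standard Lipschitz networks cannot certify an $\ell_\infty$ radius above $1/(2d)$. These obstructions disappear when the layers are made more expressive. Indeed, Béthune et al. [2022] show that unrestricted 1-Lipschitz functions certify binary classifiers exactly. Our obstruction holds in the Euclidean norm, for given images, and for arbitrarily expressive equivariant layers. We know of no earlier bound of this kind.

Several of our tools are classical. Nonexpansiveness and equivariance are combined in the stability theory of Mallat [2012]. Lemma B.2 is an instance of nonlinear interpolation [Tartar, 1972]. For a single global pooling layer, Theorem 4.3 follows from discrete Sobolev inequalities [Varopoulos, 1985; Bramble et al., 1986]. The new part is the treatment of nonlinear maps between pooling layers, which changes the correct power of the logarithm.

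## 3 Theoretical framework

A *feature map* of side $n$ is a function $y:(\mathbb Z/n)^2\to\mathbb R^c$, with any number $c$ of channels. We write $\|\cdot\|$ for the Euclidean norm, $T_ay(u)=y(u+a)$ for translation, and $|a|$ for the $\ell_\infty$ distance from $a$ to $0$ on the torus. Let

$$\omega_y(k)^2=\|T_{(k,0)}y-y\|^2+\|T_{(0,k)}y-y\|^2,\qquad \|\nabla y\|=\omega_y(1).$$

With $\hat y$ the unitary discrete Fourier transform, define

$$|y|_s^2=\sum_\xi \ell(\xi)^s\|\hat y(\xi)\|^2,\qquad \ell(\xi)=4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2).$$

In particular, $|y|_1=\|\nabla y\|$. The robustness of a classifier $f$ at $x$ is $\Delta_{\rm adv}(x;f)=\inf\{\|r\|:f(x+r)\ne f(x)\}$.

### 3.1 Families of classifiers

A *stage* is a Lipschitz map between feature maps of the same side that commutes with translations. Any stack of circular convolutions of stride 1, biases, Lipschitz activations and skip connections is a stage.

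A *pooling layer* $\Pi$ acts on each channel and each window $2u+\{0,1\}^2$. It returns the average, the $L_p$ norm or the maximum of the four entries. We denote average pooling by $A$ and MAX pooling by $M$, and we treat the latter as the case $p=\infty$. For $p>2$, put

$$s=1-2/p,\qquad \beta=4^{1/p}=2^{1-s}.$$

We consider classifiers $f=g\circ F$ on images of side $m$, where

$$F=\Pi\circ h_P\circ\cdots\circ\Pi\circ h_1 .$$

The $h_j$ are stages, $P\ge1$, the downsampling factor $S=2^P$ divides $m$, and the *head* $g$ is any classifier. Windows of side $2^k$ are obtained by taking some stages to be the identity.

### 3.2 Modular bounds

A *modular bound* on $\Delta_{\rm adv}(x;f)$ is a number

$$\kappa(x)=\frac{\kappa_g(x)}{\operatorname{Lip}(\Pi)^P\,\gamma_1\cdots\gamma_P},\qquad 0\le\kappa_g(x)\le\Delta_{\rm adv}(F(x);g),$$

where the $\gamma_j\ge\operatorname{Lip}(h_j)$ are positive. The head may thus be analyzed exactly, and each stage may be given its exact Lipschitz constant.

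The bound of Peck et al. has this form after one correction. Their constant $\|\mathbf W\|_F$ for a convolution is too small when receptive fields overlap. For example, the all-ones $q\times q$ kernel has Frobenius norm $q$ but multiplies constant images by $q^2$. The constant $q\|\mathbf W\|_F$ is valid.

For fixed $\Pi$ and $P$, we study

$$B(x,x')=\sup\{\kappa(x)+\kappa(x')\},$$

where the supremum is over all classifiers with $f(x)\neq f(x')$ and all their modular bounds, with $\sup\emptyset=0$. Equivalently,

$$B(x,x')=\sup_{\operatorname{Lip}(h_j)\le1}\frac{\|F(x)-F(x')\|}{\operatorname{Lip}(\Pi)^P}.\tag{1}$$

To see this, note that different labels force $\kappa_g(x)+\kappa_g(x')\le\|F(x)-F(x')\|$. A softmax layer that bisects the two feature vectors attains equality, with equal radii. Since pooling is positively homogeneous, the stages can be rescaled to make every $\gamma_j$ equal to 1.

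## 4 Upper bounds on certifiable robustness

### 4.1 Average pooling and $L_p$ pooling with $p\le2$

We always have $B(x,x')\le\|x-x'\|$. Let $d(x,x')=\min_a\|T_ax-x'\|$.

**Proposition 4.1.** *For average pooling and for $L_p$ pooling with $1\le p\le2$, we have $B(x,x')\ge d(x,x')$. If $d(x,x')>0$, then for every pooling operation of Section 3.1, some ReLU network separates $x$ from $x'$ with true robustness at least $d(x,x')/2$ at both.*

Any shortfall of $B$ below $d$ is therefore caused by the modular analysis alone.

### 4.2 MAX pooling and $L_p$ pooling with $p>2$

Here $\operatorname{Lip}(\Pi)=1$. Comparing the network with one that averages each window before pooling gives a first bound.

**Theorem 4.2.** *For $2<p\le\infty$ and all images $x,x'$,*

$$B(x,x')\le S^{-s}\|x-x'\|+\frac1{\sqrt2}\sum_{j=0}^{P-1}2^{-sj}\big(\omega_x(2^j)+\omega_{x'}(2^j)\big).\tag{2}$$

This bound lets the contributions of all pooling layers add up. Our main result shows that they cannot do so when they are of comparable size.

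**Theorem 4.3.** *For $2<p\le\infty$ there is a constant $C_p$ such that, for all $m$, all $P$ and all images $x,x'$,*

$$B(x,x')\le C_p\Big(S^{-s}\|x-x'\|+(\log_2S)^{s/2}\big(|x|_s+|x'|_s\big)\Big).\tag{3}$$

The constant does not depend on the number of channels, the kernel sizes or the depth of the stages. For MAX pooling down to one pixel, the first term is the root mean square difference between the images. The second is $\sqrt{\log_2 m}$ times the effect of shifting them by one pixel.

## 5 Tightness of the bounds

Let $m=S=2^P$ and $0<\alpha\le1$. A sequence of pairs $(x,x')$, one for each $m$, is *$\alpha$-regular* if there are constants $c_0,C_0>0$ such that for all $a$,

$$c_0m^{1-\alpha}|a|^\alpha\le\|T_ax-x\|,\qquad \|T_ax-x\|+\|T_ax'-x'\|\le C_0m^{1-\alpha}|a|^\alpha,$$

$$c_0m\le\|T_ax-x'\|\le C_0m.$$

For example, the indicators of two squares of sides $m/4$ and $m/8$ are $\frac12$-regular. If $x_k(u)=\cos(2\pi2^ku_1/m)+\cos(2\pi2^ku_2/m)$, then $(x_0,0)$ is 1-regular. For any $\alpha<1$, the pair $(\sum_{k=0}^{P-2}2^{-\alpha k}x_k,\,0)$ is $\alpha$-regular.

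By Proposition 4.1, $B\asymp m$ on such pairs for average pooling and for $p\le2$. The remaining cases are as follows.

**Theorem 5.1.** *Let $2<p\le\infty$. For every $\alpha$-regular sequence, as $m\to\infty$,*

$$B(x,x')\asymp\begin{cases}m^{2/p}&\text{if }\alpha>1-2/p,\\ m^{1-\alpha}&\text{if }\alpha<1-2/p,\\ m^{2/p}(\log m)^{1-1/p}&\text{if }\alpha=1-2/p\text{ and }p<\infty,\\ (\log m)^{1/2}&\text{if }\alpha=1\text{ and }p=\infty.\end{cases}$$

*The implied constants depend only on $p,\alpha,c_0,C_0$. The lower bounds are attained by convolutional ReLU networks with a softmax head, when each stage is given its exact Lipschitz constant.*

The last two cases show that the exponent $s/2$ in (3) is optimal for every $p>2$.

The third case requires layers between the poolings. For $2<p<\infty$, the discrete Sobolev inequality states that $\|y\|_p\le m^{-s}\|y\|+C_p|y|_s$ for every one-channel map $y$ of side $m$. Suppose $h_2,\dots,h_P$ are identities. Apply this inequality to each channel of $h_1(x)-h_1(x')$, and use $|h_1(x)|_s\le|x|_s$ (Lemma B.2). This gives (3) without the logarithm, and by (8) below the modular bound is $O(m^{2/p}\sqrt{\log m})$. Alternating convolutions with pooling raises the exponent of the logarithm to $1-1/p$.

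## 6 Conclusion and future work

The pooling operation places a ceiling on modular bounds that no choice of weights can lift. We determined the order of this ceiling for average, MAX and $L_p$ pooling at every smoothness $\alpha\in(0,1]$. As a consequence, modular bounds can misjudge the relative robustness of architectures by a factor polynomial in the resolution, even if every architecture is optimized for the bound.

The results have three limits. First, the constants in Theorem 4.3 are large, so Theorem 4.2 is the more useful estimate at common image sizes. Second, our constructions use large stages with their exact Lipschitz constants. We do not show that the same rates are reached when each stage is itself bounded layer by layer. Third, we do not cover zero padding, strided convolutions or sample-dependent bounds for the stages. It would be useful to know how cheaply each of these can remove the ceiling.

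## A Proofs of the bounds

We write $\bar y$ for the feature map obtained by replacing each entry of $y$ by the mean of its window. The Laplacian of a 4-cycle has spectral gap 2, so

$$\|y-\bar y\|\le\|\nabla y\|/\sqrt2.\tag{4}$$

### A.1 Proof of Proposition 4.1

By Lemma B.1, some nonexpansive stage sends $x$ to the one-channel constant map $d(x,x')/m$ and sends $x'$ to $0$. Follow it by the convolution that averages over the whole grid and by a ReLU. The resulting stage $h_1$ is nonexpansive, takes the same values at $x$ and $x'$, and outputs only nonnegative constant maps. Let the other stages be identities.

Average pooling multiplies the norm of a constant map by $1/2$, and $L_p$ pooling multiplies it by $4^{1/p-1/2}$. For average pooling and for $p\le2$, this factor equals $\operatorname{Lip}(\Pi)$. Hence (1) gives $B\ge d$, with radius $d/2$ at each image.

Changing the pooling operation multiplies this particular $F$ by a positive constant. After rescaling the head, the classifier is unchanged. $\square$

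### A.2 Proof of Theorem 4.2

The map $\tilde\Pi y=\Pi\bar y$ has Lipschitz constant $\beta/2=2^{-s}$. By (4), $\|\Pi y-\tilde\Pi y\|\le\|\nabla y\|/\sqrt2$.

Take nonexpansive stages, and let $F_j$ be $F$ with its first $j$ pooling layers replaced by $\tilde\Pi$. Let $y_j(x)$ be the input of pooling layer $j+1$ in $F_j$. The map $y_j$ is $2^{-sj}$-Lipschitz and satisfies $y_j(T_{2^ja}x)=T_ay_j(x)$. Hence $\|\nabla y_j(x)\|\le2^{-sj}\omega_x(2^j)$. All later layers are nonexpansive, so

$$\|F_j(x)-F_{j+1}(x)\|\le2^{-sj}\omega_x(2^j)/\sqrt2.$$

Sum over $j$ for both images and add $\|F_P(x)-F_P(x')\|\le S^{-s}\|x-x'\|$. $\square$

### A.3 Proof of Theorem 4.3

We construct a quadratic potential that no nonexpansive stage increases and that each pooling layer multiplies by at most $1+C/P$.

Capital letters denote pairs $Y=(y,y')$ of feature maps, on which layers act componentwise. For $\nu>0$, let $\Lambda$ be the positive semidefinite operator defined by

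$$\|\Lambda Y\|^2=\|\nabla y\|^2+\|\nabla y'\|^2+\nu^2\|y-y'\|^2.$$

Then $\Lambda^2$ is the Fourier multiplier $\ell(\xi)$ on pairs $(y,y)$ and $\ell(\xi)+2\nu^2$ on pairs $(y,-y)$.

At each pooling layer we double $\nu$. A subscript $+$ marks objects on the pooled grid with the doubled parameter. The parameter will never exceed $1/\sqrt2$, so $\Lambda$ and $\Lambda_+$ have norm at most 3.

Define the energy

$$\mathcal E(Y)=\langle Y,\psi(\Lambda^2)Y\rangle,\qquad\psi(t)=\big(t^{-1}+20t^{-1/2}\big)^{-1},\quad\psi(0)=0.$$

On $[0,9]$ we have $t/61\le\psi(t)\le t$. The first lemma says that MAX pooling can be approximated with an error that is paid for by a drop in energy.

**Lemma A.1.** *For every pair $Z$ there is a pair $\tilde Z$ on the pooled grid such that*

$$\mathcal E_+(\tilde Z)+\tfrac1{90}\|MZ-\tilde Z\|^2\le\mathcal E(Z)\qquad\text{and}\qquad\|\tilde Z-AZ\|\le\|\Lambda Z\|.$$

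*Proof.* Let $e=M-A$. On each window, $e$ is the largest entry after the mean has been subtracted. Each entry of a mean-zero vector in $\mathbb R^4$ is at most $\sqrt{3/4}$ times its norm in absolute value. With (4), this gives

$$\|e(Z_1)-e(Z_2)\|^2\le\tfrac38\|\Lambda(Z_1-Z_2)\|^2.\tag{5}$$

Write $Z=U+V$ with $U=(1+20\Lambda)^{-1}Z$ and $V=20\Lambda U$. Put $D=\|\Lambda^{3/2}U\|^2$, so that $\mathcal E(Z)=\|\Lambda U\|^2+20D$. Set

$$\tilde Z=MU+AV=AZ+e(U).$$

The second claim follows from (5). Lemma B.3 gives

$$\|\Lambda_+AU\|\le\|\Lambda U\|,\qquad\|\Lambda_+^{3/2}AU\|^2\le2D,\qquad\|\Lambda_+^{1/2}AV\|^2\le200D.$$

Let $\Lambda^\dagger$ be the pseudo-inverse of $\Lambda$. By (5), the map $e\circ\Lambda^\dagger$ is $\sqrt{3/8}$-Lipschitz and sends $\Lambda U$ to $e(U)$. Lemma B.2 with $k=2$ and $\varphi(t)=\sqrt t$ yields $\|\Lambda_+^{1/2}e(U)\|^2\le\frac34D$. Therefore

$$\begin{aligned}\|\Lambda_+MU\|^2&=\|\Lambda_+AU\|^2+2\langle\Lambda_+^{3/2}AU,\Lambda_+^{1/2}e(U)\rangle+\|\Lambda_+e(U)\|^2\\&\le\|\Lambda U\|^2+\sqrt6\,D+\tfrac94D\le\|\Lambda U\|^2+5D.\end{aligned}$$

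The Cauchy–Schwarz inequality in each eigenspace of $\Lambda_+$ now gives

$$\mathcal E_+(\tilde Z)\le\|\Lambda_+MU\|^2+\tfrac1{20}\|\Lambda_+^{1/2}AV\|^2\le\mathcal E(Z)-5D.$$

Finally, $\|MZ-\tilde Z\|^2=\|e(Z)-e(U)\|^2\le\frac38\|\Lambda V\|^2=150\|\Lambda^2U\|^2\le450D$. $\square$

For finite $p$, pooling also multiplies the values of constant feature maps by $\beta>1$, and a second energy must pay for this. For $0<s<1$, let

$$\chi(t)=\big(t^{-s}+t^{-s^2}+1\big)^{-1},\qquad\chi(0)=0.$$

Subtracting the two fractions gives

$$\chi(t)-4^{-s}\chi(4t)\ge\tfrac14\big(4^{s-s^2}-1\big)\,\chi(t)^2\big(t^{-s^2}+1\big).$$

For $t\le1$ we have $\chi(t)^2t^{-s^2}\ge t^{2s-s^2}/9\ge t/9$. For $t\ge1$ we have $\chi(t)^2\ge1/9$. So, with $c=(4^{s-s^2}-1)/40$,

$$\chi(t)-4^{-s}\chi(4t)\ge c\Big(\chi(t)^2+\frac t{1+t}\Big).\tag{6}$$

Put $\mathcal H(Z)=\langle Z,\chi(P\Lambda^2)Z\rangle$ and $K=(24/s+19)/c$. The potential is

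$$Q(Y)=\min_Z\big\{\|Y-Z\|^2+P\,\mathcal E(Z)+K\,\mathcal H(Z)\big\}.$$

For $p=\infty$ we omit the last term and set $K=0$.

By Lemma B.2, a nonexpansive stage $h$ increases neither $\mathcal E$ nor $\mathcal H$. Using $h(Z)$ as a competitor shows that

$$Q(h(Y))\le Q(Y).\tag{7}$$

**Lemma A.2.** *There is a constant $C$, depending only on $p$, such that $Q_+(\Pi Y)\le(1+C/P)\,Q(Y)$.*

*Proof.* Let $Z$ attain the minimum in $Q(Y)$, and take $\tilde Z$ from Lemma A.1. We use the inequality $(a+b)^2\le(1+90/P)(a^2+Pb^2/90)$. For $p=\infty$ it gives

$$\|MY-\tilde Z\|^2+P\mathcal E_+(\tilde Z)\le\Big(1+\frac{90}P\Big)\Big(\|Y-Z\|^2+\frac P{90}\|MZ-\tilde Z\|^2+P\mathcal E_+(\tilde Z)\Big),$$

and Lemma A.1 finishes this case.

Now let $p<\infty$. Taking entrywise absolute values is a nonexpansive stage and leaves $\Pi Y$ unchanged. We may therefore assume $Y\ge0$, and then choose the minimizer $Z\ge0$. Let $W=(1+P\Lambda^2)^{-1}Z$. This is the unique minimizer of $\|Z-W\|^2+P\|\Lambda W\|^2$, so $W\ge0$ for the same reason. The minimum value is

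$$J=\Big\langle Z,\frac{P\Lambda^2}{1+P\Lambda^2}Z\Big\rangle.$$

Since $\Lambda$ has norm at most 3, we have $\|\Lambda Z\|^2\le10J$. We bound the three terms of $Q_+(\Pi Y)$ at the competitor

$$Z_+=\tilde Z+(\beta-1)AW.$$

*First term.* By (4), $\|Z-\bar W\|\le2\sqrt J$. Summing Lemma B.4 over all windows gives

$$\|\Pi Y-MZ-(\beta-1)AW\|^2\le\|Y-Z\|^2+24J/s.$$

Hence

$$\|\Pi Y-Z_+\|^2\le\Big(1+\frac{90}P\Big)\Big(\|Y-Z\|^2+\frac{24}sJ+\frac P{90}\|MZ-\tilde Z\|^2\Big).$$

*Second term.* Expanding the quadratic form,

$$\mathcal E_+(Z_+)=\mathcal E_+(\tilde Z)+2(\beta-1)\langle\tilde Z-AW,\psi(\Lambda_+^2)AW\rangle+(\beta^2-1)\mathcal E_+(AW).$$

Lemma B.3 and the identity $P\Lambda^2W=Z-W$ give

$$P\mathcal E_+(AW)\le J,\qquad P\|\psi(\Lambda_+^2)AW\|\le2P\|\Lambda^2W\|\le2\sqrt J.$$

Also, $\|\tilde Z-AW\|\le\|\Lambda Z\|+\frac12\|Z-W\|\le4\sqrt J$. As $1<\beta<2$, we obtain

$$P\mathcal E_+(Z_+)\le P\mathcal E_+(\tilde Z)+19J.$$

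*Third term.* Write $Z_+=AZ^*+R$, where $Z^*=Z+(\beta-1)W$ and $R=\tilde Z-AZ$. The pair $Z^*$ is obtained from $Z$ by applying a function of $\Lambda$ with values in $[1,\beta]$. Let $\rho=\|\chi(P\Lambda^2)Z\|$. Lemma B.3, the identity $\beta^2/4=4^{-s}$ and (6) give

$$\mathcal H_+(AZ^*)\le4^{-s}\langle Z,\chi(4P\Lambda^2)Z\rangle\le\mathcal H(Z)-c\rho^2-cJ.$$

Since $\chi(4t)\le4\chi(t)$, Lemma B.3 also gives $\|\chi(P\Lambda_+^2)AZ^*\|\le4\rho$. Using $\chi\le1$,

$$\mathcal H_+(Z_+)\le\mathcal H(Z)-c\rho^2-cJ+8\rho\|R\|+\|R\|^2\le\mathcal H(Z)-cJ+(1+16/c)\|R\|^2.$$

Here $\|R\|^2\le\|\Lambda Z\|^2\le61\mathcal E(Z)\le61Q(Y)/P$.

The second and third terms are nonnegative, so we may multiply them by $1+90/P$ before adding. The multiples of $J$ then cancel by the choice of $K$. Lemma A.1 leaves

$$Q_+(\Pi Y)\le\Big(1+\frac{90}P\Big)\Big(1+\frac{61K(1+16/c)}P\Big)Q(Y).\qquad\square$$

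To prove the theorem, start from $X=(x,x')$ with $\nu=1/(S\sqrt{2P})$. At the output, $2P\nu^2=1$. By (7) and Lemma A.2, the potential at the output is at most $e^C$ times the potential at the input.

On an eigenspace where $P\Lambda^2=t$, the form $Q$ has multiplier $\phi/(1+\phi)$, with $t/61\le\phi\le t+Kt^s$. This multiplier is at most $(1+K)t^s$. It is at least $1/62$ if $t\ge1$, which holds at the output on all pairs $(y,-y)$. Consequently,

$$\tfrac1{124}\|F(x)-F(x')\|^2\le e^C(1+K)P^s\|\Lambda^sX\|^2.$$

Finally, $(\ell+2\nu^2)^s\le\ell^s+(2\nu^2)^s$ gives

$$P^s\|\Lambda^sX\|^2\le P^s\big(|x|_s^2+|x'|_s^2\big)+\tfrac12S^{-2s}\|x-x'\|^2.$$

Together with (1), this proves (3). $\square$

### A.4 Proof of Theorem 5.1

In this section, $C$ denotes constants that depend only on $p,\alpha,c_0,C_0$, and $P$ is large.

#### A.4.1 Upper bounds

If $\alpha\ne s$, the sum in (2) is bounded by a geometric series, and $B\le Cm^{\max(1-s,\,1-\alpha)}$.

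If $\alpha=s=1$, then $|x|_1+|x'|_1\le C$, and (3) gives $B\le C\sqrt P$.

If $\alpha=s<1$, split the nonzero frequencies into the shells $\pi2^{-j-1}<\|\xi\|_\infty\le\pi2^{-j}$, for $0\le j<P$. On shell $j$ we have $\ell(\xi)\le C4^{-j}$ and $\ell(2^j\xi)\ge2$. Thus

$$|x|_s^2\le C\sum_{j<P}4^{-sj}\omega_x(2^j)^2\le Cm^{2-2s}P,\tag{8}$$

and likewise for $x'$. Now (3) gives $B\le Cm^{1-s}P^{(1+s)/2}$. This is the stated rate, since $(1+s)/2=1-1/p$.

#### A.4.2 Lower bounds with one stage

Call a feature map $y$ *admissible* if $\|y\|\le Cm^\alpha$ and $\|T_ay-y\|\le C|a|^\alpha$ for all $a$. By regularity and Lemma B.1, there is then a nonexpansive first stage that sends $x$ to $\eta m^{1-\alpha}y$ and $x'$ to $0$, for a small constant $\eta>0$. If $y\ge0$ has one channel and the other stages are identities, we get $B\ge\eta m^{1-\alpha}\|y\|_p$.

The constant map $m^{\alpha-1}$ is admissible and gives $B\ge\eta m^{2/p}$. The indicator of one pixel is admissible and gives $B\ge\eta m^{1-\alpha}$. This settles the first two cases.

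Fix a smooth $\theta:\mathbb R^2\to[0,1]$ that equals 1 on $[-1,1]^2$ and vanishes outside $(-2,2)^2$. We represent pixels by the coordinates nearest to the origin. For $\alpha=1$ and $p=\infty$, take

$$y(u)=P^{-1/2}\sum_{j=0}^{P-4}\theta(u/2^j).$$

The differences between neighboring values at $u$ are at most $CP^{-1/2}/(1+|u|)$, so $\|\nabla y\|\le C$. Also $\|y\|\le Cm$. Thus $y$ is admissible, and $y(0)=(P-3)/\sqrt P$ settles the fourth case.

#### A.4.3 The lower bound on the critical line

Let $\alpha=s<1$. We store one bump at each of many scales. When pooling has reduced a bump to width about $\sqrt P$, we use it to raise a single tall peak.

For a width $w\ge1$ and a grid of side at least $16w$, let $b_w(u)=w^{s-1}\theta(u/w)$. Write $D_a=T_a-I$ and $\delta_w(a)=\min(1,|a|/w)$. The smoothness of $\theta$ gives

$$\|b_w\|\le Cw^s,\qquad\|D_ab_w\|\le Cw^s\delta_w(a),\qquad\|D_a^*D_ab_w\|_\infty\le Cw^{s-1}\delta_w(a)^2.\tag{9}$$

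Put $\lambda=\lceil\sqrt P\rceil$ and $N=\lfloor P/2\rfloor$. Let $y$ consist of the channels $b_{2^j\lambda}$ for $1\le j\le N$, and one more channel $z=0$, the *accumulator*. Since $0<s<1$, summing the squares of the first two estimates in (9) over these widths shows that $y$ is admissible. By homogeneity, it suffices to choose nonexpansive stages $h_2,\dots,h_P$ that send $0$ to $0$ and turn $y$ into an output of norm at least $\lambda^{1+s}/C$.

*The stored bumps.* Channel $j$ is left unchanged by the stages until it has been pooled $j$ times. It is then $c_j=\Pi^jb_{2^j\lambda}$. Because $4^{1/p}=2^{1-s}$, this map equals $\lambda^{s-1}$ on $[0,\lambda)^2$. It is supported in $[-2\lambda,2\lambda)^2$. Hence

$$\|c_j\|\ge\lambda^s,\qquad\|D_ac_j\|\ge\tfrac18\lambda^s\delta_\lambda(a).\tag{10}$$

For the second estimate with $a\neq0$, let $k=\lceil4\lambda/|a|\rceil$. The supports of $c_j$ and $T_{ka}c_j$ are disjoint, so $\|c_j\|\le\|D_{ka}c_j\|\le k\|D_ac_j\|$.

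*The update.* For $1\le j\le N$, stage $j+1$ discards $c_j$, replaces $z$ by $z+\varepsilon b_\lambda$, and keeps the other channels. Here $\varepsilon\in(0,1]$ is a constant chosen below. If $\|z\|_\infty>\lambda^{1+s}$ at any point, we stop updating. All remaining stages are identities.

We must check that Lemma B.1 provides these stages. On nonnegative maps, $\Pi$ is monotone and subadditive. So before an update,

$$0\le z\le\sum_{k=1}^{j-1}\Pi^kb_\lambda,$$

where each $b_\lambda$ lives on the grid on which it was added. The terms with $2^k\ge2\lambda$ are supported in the four pixels $\{-1,0\}^2$. Every other term has at most $C(\lambda/2^k)^2$ nonzero entries, each at most $(\lambda/2^k)^{s-1}$. Therefore

$$\|z\|_1\le4\|z\|_\infty+C\sum_{k\ge1}(\lambda/2^k)^{1+s}\le C\lambda^{1+s},$$

with $C$ independent of $\varepsilon$. By (9),

$$\|D_a(z+\varepsilon b_\lambda)\|^2-\|D_az\|^2=2\varepsilon\langle z,D_a^*D_ab_\lambda\rangle+\varepsilon^2\|D_ab_\lambda\|^2\le C\varepsilon\lambda^{2s}\delta_\lambda(a)^2.$$

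In the same way, $\|z+\varepsilon b_\lambda\|^2-\|z\|^2\le C\varepsilon\lambda^{2s}$. By (10), for small $\varepsilon$ these increases are at most $\|D_ac_j\|^2$ and $\|c_j\|^2$, respectively. These are the hypotheses of Lemma B.1, with the second input and its target both equal to $0$.

*The output.* Pooling decreases neither $\|z\|_\infty$ nor $z(0)$. If we stopped early, the output exceeds $\lambda^{1+s}$. Otherwise each of the $N$ updates raised $z(0)$ by $\varepsilon\lambda^{s-1}$, and the output is at least $\varepsilon N\lambda^{s-1}\ge\lambda^{1+s}/C$. In both cases $B\ge m^{1-s}P^{(1+s)/2}/C$. $\square$

## B Auxiliary results

**Lemma B.1.** *Let $x,x',y,y'$ be feature maps of side $n$ such that, for all $a$,*

$$\|T_ay-y\|\le\|T_ax-x\|,\qquad\|T_ay'-y'\|\le\|T_ax'-x'\|,\qquad\|T_ay-y'\|\le\|T_ax-x'\|.$$

*Then some nonexpansive stage, computed by a convolutional ReLU network, sends $x$ to $y$ and $x'$ to $y'$.*

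*Proof.* The assignment $T_ax\mapsto T_ay$, $T_ax'\mapsto T_ay'$ is well defined and nonexpansive on a finite set. By Brehm [1981], a nonexpansive map from a finite subset of $\mathbb R^k$ to $\mathbb R^k$ has a continuous, piecewise isometric extension to $\mathbb R^k$. Pad the dimensions with zeros, clip the input to a large cube, and project the output. This gives a nonexpansive, piecewise affine extension $H$ with finitely many pieces. The average

$$h(z)=n^{-2}\sum_aT_{-a}H(T_az)$$

has the same properties and commutes with translations.

We have $h(z)(u)=h(T_uz)(0)$. One convolution copies $T_uz$ into the channels at pixel $u$. Every continuous piecewise affine function is computed by a ReLU network [Arora et al., 2018], which we apply at each pixel using $1\times1$ convolutions. $\square$

The next two lemmas use the notation of Appendix A.3. Call $\varphi$ a *resolvent mixture* if

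$$\varphi(t)=\sigma_0t+\int_{(0,\infty)}\frac t{t+\tau}\,d\sigma(\tau)$$

for some $\sigma_0\ge0$ and some positive measure $\sigma$. These are the complete Bernstein functions that vanish at 0, and the reciprocal of a nonzero Stieltjes function is a complete Bernstein function [Schilling et al., 2012, Theorems 6.2 and 7.3]. Positive combinations of the powers $t^{-r}$, $0\le r\le1$, are Stieltjes functions. Hence $t^s$, $\sqrt t$, $\psi(t)$ and $\chi(Pt)$ are resolvent mixtures.

**Lemma B.2.** *Let $k\in\{1,2\}$, and let $\Lambda_*=\Lambda$ if $k=1$ and $\Lambda_*=\Lambda_+$ if $k=2$. Let $\Psi$ be a $b$-Lipschitz map from pairs of side $n$ to pairs of side $n/k$. Suppose that $\Psi$ commutes with swapping the two components and that $\Psi T_{ka}=T_a\Psi$. Then for every resolvent mixture $\varphi$,*

$$\langle\Psi(Y),\varphi(\Lambda_*^2)\Psi(Y)\rangle\le b^2\langle Y,\varphi(k^2\Lambda^2)Y\rangle.$$

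*Proof.* Compare $\Psi(Z)$ with its two unit translates and with its swap. Since $\|T_{ka}Z-Z\|\le k\|T_aZ-Z\|$, we get $\|\Lambda_*\Psi(Z)\|\le bk\|\Lambda Z\|$. This is the case $\varphi(t)=t$. Diagonalizing $\Lambda$ shows that

$$\Big\langle Y,\frac{\Lambda^2}{\Lambda^2+\tau}Y\Big\rangle=\min_Z\big\{\|Y-Z\|^2+\tau^{-1}\|\Lambda Z\|^2\big\}.$$

In the corresponding minimum for $\Psi(Y)$, the competitor $\Psi(Z)$ costs at most $b^2(\|Y-Z\|^2+\tau^{-1}k^2\|\Lambda Z\|^2)$. Minimizing over $Z$ gives the case $\varphi(t)=t/(t+\tau)$. Integrating over $\tau$ completes the proof. $\square$

**Lemma B.3.** *For every nondecreasing $\varphi\ge0$,*

$$\langle AY,\varphi(\Lambda_+^2)AY\rangle\le\tfrac14\langle Y,\varphi(4\Lambda^2)Y\rangle.$$

*Proof.* Since $T_aA=AT_{2a}$, we have $\Lambda_+^2A=A\Gamma$. Here $\Gamma$ is the multiplier $\ell(2\xi)$ on pairs $(y,y)$ and $\ell(2\xi)+8\nu^2$ on pairs $(y,-y)$. It follows that $\varphi^{1/2}(\Lambda_+^2)A=A\varphi^{1/2}(\Gamma)$. Now use $\|A\|=1/2$ and $\ell(2\xi)\le4\ell(\xi)$. $\square$

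**Lemma B.4.** *Let $2<p<\infty$. For $y\in[0,\infty)^4$, $z\in\mathbb R^4$ and $w\ge0$,*

$$\big(\|y\|_p-\max_iz_i-(\beta-1)w\big)^2\le\|y-z\|^2+\frac6s\|z-w\mathbf 1\|^2.$$

*Proof.* Let $\zeta$ be the quantity being squared on the left. Put $r=\|y-z\|$ and $\delta=\|z-w\mathbf 1\|$.

Suppose $\zeta\le0$. With bars denoting means, $\|y\|_p\ge\beta\bar y$. Hence

$$-\zeta\le\beta(\bar z-\bar y)+(\max_iz_i-w)+\beta(w-\bar z)\le2^{-s}r+2\delta.$$

By Cauchy–Schwarz, $\zeta^2\le r^2+4\delta^2/(1-4^{-s})$. This suffices because $1-4^{-s}\ge3s/4$.

Suppose $\zeta>0$, and let $q=p/(p-1)<2$. Choose $v\ge0$ with $\|v\|_q=1$ and $\langle v,y\rangle=\|y\|_p$. Then $1\le\|v\|_1\le\beta$. Using $\max_iz_i\le w+\delta$ and $w\ge0$,

$$\zeta\le\|v\|r+(\|v\|_1-1)\max_iz_i-(\beta-1)w\le\|v\|r+(\|v\|_1-1)\delta.$$

Let $v_1$ be the largest entry of $v$. Then $\|v\|^2\le v_1^{2-q}=(v_1^q)^s$, so

$$1-\|v\|^2\ge s(1-v_1^q)=s\sum_{i>1}v_i^q\ge s\sum_{i>1}v_i^2\ge\frac s3(\|v\|_1-1)^2.$$

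By Cauchy–Schwarz,

$$\zeta^2\le\Big(\|v\|^2+\frac s3(\|v\|_1-1)^2\Big)\Big(r^2+\frac3s\delta^2\Big)\le r^2+\frac3s\delta^2.\qquad\square$$
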